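\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[sort&compress,numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assume}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}

\title{Generalization of Learned Stability Certificates\\ from a Random Guess}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
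\maketitle

\begin{abstract}
A stability certificate fitted to $n$ sampled trajectories is useful only if it also holds on trajectories that were not sampled. Boffi, Tu, Matni, Slotine and Sindhwani proved that, for a class with $k$ parameters, the probability of failure on a new trajectory is $\tilde O(k/n)$. Their proof uses fast Rademacher rates and chaining. We give a short proof that uses neither, and needs no covering or union bound. We guess a certificate at random and estimate in two ways the chance that the guess fits the data while failing often elsewhere. With a random walk as the guess, the same argument proves their theorems for sum-of-squares and kernel classes. All three bounds come out sharper and with explicit constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Stability of a nonlinear system is usually established by exhibiting a function, such as a Lyapunov function, that obeys an inequality along every trajectory. When the system is available only through a simulator or an experiment, the inequality can be imposed on just finitely many trajectories. One then needs to know how often the fitted function fails on the others.

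\citet{boffi} answered this question for certificates that satisfy the sampled inequalities with a margin $\gamma>0$. Their main theorem \cite[Theorem 4.2]{boffi} bounds the failure probability by $\tilde O(k/n)$ for every smooth class with $k$ parameters. It requires no convexity and covers every feasible certificate. Two companion theorems treat sum-of-squares (SOS) and reproducing kernel Hilbert space (RKHS) classes.

The proofs draw on a good deal of empirical process theory. A margin theorem of \citet{srebro}, whose proof passes through local Rademacher complexities and the fat-shattering dimension, reduces the problem to a Rademacher complexity. Dudley's entropy integral reduces that to covering numbers, which are estimated by packing. The SOS theorem also needs the dual Sudakov inequality. The RKHS theorem also needs a random feature approximation, obtained from symmetrization, scalar and vector contraction, and McDiarmid's inequality.

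\paragraph{Contributions.}
We prove all three theorems without these tools. Draw a certificate $W$ at random, independently of the data. Call it \emph{lucky} if it passes all $n$ tests with margin $\gamma/2$, although it would fail a fresh such test with probability more than $\varepsilon$. The chance of being lucky is at most $e^{-\varepsilon n}$. But if the data admit even one solution with error above $\varepsilon$, then every guess near that solution is lucky. Therefore
\[
  \Pr(\text{some solution has error}>\varepsilon)\cdot\inf_V \Pr(W\text{ is near }V)\;\le\; e^{-\varepsilon n}.
\]
For a uniform guess from a $k$-dimensional ball of parameters, the infimum is at least $s^k$ with $s$ proportional to $\gamma$, and this proves the main theorem. The details fill Appendices~\ref{app:lemma} and~\ref{app:param}. The resulting bound has $\log(1/\gamma)$ where the original has $\gamma^{-2}\log^3 n$. For the two companion theorems the guess is a random walk, whose analysis consists of expanding one square. No result from the cited literature is used in any proof.

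\section{Related Work}
\label{sec:related}

The ideas we combine have precedents in stochastic programming and in learning theory.

\paragraph{Generalization of learned certificates.}
\citet{zhang21} extend the results of \cite{boffi} to perturbed dynamics, again through the theorem of \citet{srebro} and Dudley's integral. \citet{lauer} analyzes scenario programs with a margin by Rademacher complexity, with main bounds of order $n^{-1/2}$. For a related problem in which a controller is also learned, \citet{koochakzadeh} obtain a rate of order $k\log n/n$ for Lipschitz parametric classes. Their RKHS bound depends on the number of records per trajectory, whereas here each trajectory carries a continuum of constraints.

\paragraph{Covering arguments.}
The shortest earlier route to the main theorem that we know is the covering argument used by \citet{luedtke} for Lipschitz chance constraints, specialized to samples without violations. It constructs a net, bounds its size, uses the margin to move from a solution to a net point, bounds the failure probability of one point, and takes a union bound. We keep the third and fourth steps. In place of the other three we use Fubini's theorem and the fact that a ball contains a shrunken copy of itself at each of its points, a device also used by \citet{blum} for universal portfolios. For the main theorem, our saving over the covering argument is thus the net and its count. The saving is larger for SOS and RKHS classes, where estimating the size of a net is the hard part.

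\paragraph{PAC-Bayesian bounds.}
The idea that the prior mass of a set of consistent hypotheses controls their error is due to \citet{shawetaylor} and \citet{mcallester}, and \citet{herbrich} obtain such a set from a margin. We do not claim the statement of Lemma~\ref{lem:guess} as new. Its analogue for classification follows from the interpolating bound of \citet[Theorem 1]{biggs} by conditioning the prior on a ball. That derivation rests on a general PAC-Bayes theorem, while the direct proof here needs no posterior, relative entropy or change of measure.

\paragraph{Mistake bounds.}
The analysis of our random walk is the perceptron argument of \citet{novikoff}. \citet{zhang02} used mistake bounds to estimate covering numbers of linear classes on a finite sample. We follow that idea, but draw the updates blindly from a continuum of linear functionals, so that nothing has to be discretized or counted.

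\section{Certificate Learning Framework}
\label{sec:framework}

We adopt the setting of \cite{boffi}. Let $f:\R^p\to\R^p$ be continuous, and let $\varphi_t(\xi)$ be the flow of $\dot x=f(x)$, defined for $\xi$ in a compact set $X$ and $t$ in an interval $T$ starting at $0$. The candidate certificates form a class $\calV$ of $C^1$ functions $V:\R^p\to\R$. A continuous function $h$ encodes the property to be certified, and we write
\[
  h(\xi,V):=\sup_{t\in T}\,h\big(x_t,f(x_t),V(x_t),\nabla V(x_t)\big),\qquad x_t=\varphi_t(\xi).
\]
The function $V$ certifies the trajectory from $\xi$ when $h(\xi,V)\le0$. For example, $h=\ip{\nabla V}{f}+\lambda V$ expresses exponential decrease of $V$.

The data are independent draws $\xi_1,\dots,\xi_n$ from a distribution $\calD$ on $X$. Given a fixed margin $\gamma>0$, a \emph{solution} is any $\hat V_n\in\calV$ with
\begin{equation}
  h(\xi_i,\hat V_n)\le-\gamma,\qquad i=1,\dots,n. \label{eq:solution}
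\end{equation}
The generalization error of $V$ is $\err(V):=\Pr_{\xi\sim\calD}(h(\xi,V)>0)$. Throughout, $\delta\in(0,1)$ is fixed and $\log_+t:=\log\max\{1,t\}$. Unless stated otherwise, vectors carry the Euclidean norm and matrices the operator norm.

\section{Generalization Error Bounds}
\label{sec:bounds}

The hypotheses are those of \cite{boffi}.

\begin{assume}[Bounded trajectories]
\label{as:bounded}
All trajectories from $X$ stay in one compact set $S$. We put $B_S:=\max_{x\in S}\norm{x}$.
\end{assume}

\begin{assume}[Regularity]
\label{as:regular}
For $V\in\calV$ and $x\in S$, the pair $(V(x),\nabla V(x))$ lies in the set $M:=\{(v,v'):\abs{v}\le B_V,\ \norm{v'}\le B_{\nabla V}\}$. For each $x\in S$, the map $(v,v')\mapsto h(x,f(x),v,v')$ is $L_h$-Lipschitz on $M$ and bounded there in absolute value by $B_h$.
\end{assume}

Both assumptions are in force for the rest of this section. With $\norm{V}_\calV:=\sup_{x\in S}\norm{(V(x),\nabla V(x))}$, they give
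\begin{equation}
  \abs{h(\xi,V)-h(\xi,W)}\le L_h\norm{V-W}_\calV \label{eq:lip}
\end{equation}
for $V,W\in\calV$. We may take \eqref{eq:lip} to hold for all $C^1$ functions: project the last two arguments of $h$ onto the convex set $M$, which increases no distance and changes nothing on $\calV$.

The following lemma says that a class generalizes if each of its members can be guessed.

\begin{lem}
\label{lem:guess}
Let $W$ be a random $C^1$ function, independent of the data, such that
\begin{equation}
  \Pr\big(L_h\norm{W-V}_\calV\le\gamma/2\big)\ge e^{-\Gamma}\qquad\text{for every }V\in\calV. \label{eq:guess}
\end{equation}
Then, with probability at least $1-\delta$ over the data, every solution satisfies
\[
  \err(\hat V_n)\le\frac{\Gamma+\log(1/\delta)}{n}.
\]
\end{lem}

We apply the lemma to three classes, numbering the theorems as in \cite{boffi}. The bounds there have the form
\begin{equation}
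  \err(\hat V_n)\le C\,\frac{\Gamma_0+\log\big(\log(4B_h/\gamma)/\delta\big)}{n} \label{eq:original}
\end{equation}
with $C$ universal, plus a term $C/n^2$ in the RKHS case.\footnote{We write the confidence term as it appears in \cite[Lemma 4.1]{boffi}. The theorems derived from that lemma suppress the constant inside the iterated logarithm, which is needed to keep the term positive. For the same reason we take $n,d\ge2$ in the comparisons. Our own bounds have no such restriction.} If a solution exists then $B_h\ge\gamma$, so the confidence term in \eqref{eq:original} is at least $\log(1/\delta)$. To recover an original theorem, it therefore suffices to compare our $\Gamma$ with its $\Gamma_0$, which we do after each statement.

\subsection{Lipschitz parametric classes}

Let $g:\R^p\times\R^k\to\R$ be $C^2$ and let
\begin{equation}
  \calV=\{V_\theta=g(\cdot,\theta):\norm{\theta}\le B_\theta\}. \label{eq:param}
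\end{equation}
Write $L_g$ and $L_{\nabla g}$ for the suprema of $\norm{\nabla_\theta g}$ and $\norm{\partial^2g/\partial\theta\,\partial x}$ over $x\in S$ and $\norm{\theta}\le B_\theta$. A uniformly random parameter gives the main theorem.

\begin{thm}
\label{thm:param}
For the class \eqref{eq:param}, put $A:=B_\theta(L_g+L_{\nabla g})L_h/\gamma$. With probability at least $1-\delta$, every solution satisfies
\[
  \err(\hat V_n)\le\frac{k\log_+(4A)+\log(1/\delta)}{n}.
\]
\end{thm}

The original theorem has $\Gamma_0=A^2k\log^3n$. It follows from this one because $\log_+t\le t^2$.

An SOS class is built from a vector of monomials $m:\R^p\to\R^d$:
\begin{equation}
  \calV=\{x\mapsto m(x)^\T Q\,m(x):Q=Q^\T\succeq0,\ \norm{Q}_F\le B_Q\}. \label{eq:sos}
\end{equation}
Let $B_m$ and $B_{Dm}$ be the suprema of $\norm{m}$ and $\norm{\partial m/\partial x}$ over $S$. The class has about $d^2/2$ parameters, but guessing $Q$ as a sum of random rank-one matrices gives a bound linear in $d$.

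\begin{thm}
\label{thm:sos}
For the class \eqref{eq:sos}, put $A:=B_Q(B_m^2+2B_mB_{Dm})L_h/\gamma$. With probability at least $1-\delta$, every solution satisfies
\[
  \err(\hat V_n)\le\frac{\floor{16A^2}\big(d\log_+(16A)+\log4\big)+\log(1/\delta)}{n}.
\]
\end{thm}

Here the original has $\Gamma_0=A^2d\log^2d\,\log^3n$, up to a factor of $4$. If $A^2>n$, then \eqref{eq:original} is trivial for a suitable $C$. Otherwise $\log_+(16A)\le5\log n$, so $\Gamma\le112A^2d\log n$, and \eqref{eq:original} follows.

\subsection{Reproducing kernel Hilbert space classes}

Let $\nu$ be a probability density on a set $\Theta$ of parameters $\theta=(w,b)\in\R^p\times\R$ with $\norm{\theta}\le B_\theta$. Let $\phi:\R\to[-1,1]$ be differentiable and $L_\phi$-Lipschitz, with $L_{\phi'}$-Lipschitz derivative. Consider
\begin{equation}
  \calV=\Big\{x\mapsto\int_\Theta\alpha(\theta)\,\phi(\ip{x}{w}+b)\,d\theta:\abs{\alpha}\le B_\alpha\nu\Big\}. \label{eq:rkhs}
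\end{equation}

\begin{thm}
\label{thm:rkhs}
For the class \eqref{eq:rkhs}, put
\[
  R:=1+B_\theta L_\phi,\qquad A:=\frac{B_\alpha RL_h}{\gamma},\qquad \rho:=\frac{B_\theta(B_S+1)(L_\phi+B_\theta L_{\phi'})}{R}.
\]
With probability at least $1-\delta$, every solution satisfies
\[
  \err(\hat V_n)\le\frac{\floor{16A^2}\big(2p\log_+(8A\rho)+\log4\big)+\log(1/\delta)}{n}.
\]
\end{thm}

In this notation the original has $\Gamma_0=A^2\kappa\log^3n$ with $\kappa=A^2(\log n+\rho^2p)$. The integer $\floor{16A^2}$ is at most its own square, and $\log_+t\le t^2$. Hence
\[
  \Gamma\le2048A^4\rho^2p+256A^4\log4\le2048A^2\kappa,
\]
and \eqref{eq:original} follows. The dependence on the margin improves from $\gamma^{-4}$ to $\gamma^{-2}\log(1/\gamma)$.

\section{Global Stability Consequences}
\label{sec:global}

The global results of \cite[Section 5]{boffi} are deterministic and take a bound $\err(V)\le\varepsilon$ as a hypothesis, so the bounds above can be inserted into them. We claim no simplification of that step, and record its core for Lyapunov functions to show what the bounds yield.

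Let $\calD$ be uniform on a set $X$ of positive volume. Suppose that $\norm{\varphi_t(\xi)-\varphi_t(\xi')}\le\beta(\norm{\xi-\xi'},t)$ for $\xi,\xi'\in X$, with $\beta(\cdot,t)$ continuous and increasing. Take $h(\xi,V)=\sup_tF(\varphi_t(\xi))$, where $F:=\ip{\nabla V}{f}+\lambda V$ and $\lambda>0$.

\begin{prop}[after {\cite[Theorem 5.1]{boffi}}]
\label{prop:global}
Suppose that $\err(V)\le\varepsilon$ and that $F$ is $L_F$-Lipschitz on $S$. Let $r$ be the radius of a ball of volume $\varepsilon\operatorname{vol}(X)$. If the closed ball of radius $r$ about $\xi$ lies in the interior of $X$, then $F(\varphi_t(\xi))\le L_F\beta(r,t)$ for all $t\in T$.
\end{prop}

If also $V(x)\ge\mu\norm{x}^2$ and $\eta\in(0,1)$, it follows that $\ip{\nabla V}{f}\le-(1-\eta)\lambda V$ at $x=\varphi_t(\xi)$ whenever $\norm{x}^2\ge L_F\beta(r,t)/(\eta\lambda\mu)$. By Theorem~\ref{thm:param}, one can take $r$ of order $(k/n)^{1/p}$ for fixed $A$ and $\delta$, with no logarithm of $n$.

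\section{Conclusion}

The generalization theorems of \cite{boffi} follow from a lower bound on the chance of guessing a certificate to within half the margin. A uniform parameter supplies this bound for parametric classes, and a random walk supplies it for SOS and RKHS classes. The dynamics enter only through \eqref{eq:lip}, so the same proofs apply to other trajectory constraints that satisfy this estimate. We do not know whether the factors in Theorems~\ref{thm:sos} and~\ref{thm:rkhs} that grow with $\log A$ can be removed by an equally short argument.

\appendix

\section{Proofs for Section~\ref{sec:bounds}}

\subsection{Proof of Lemma~\ref{lem:guess}}
\label{app:lemma}

Put $\varepsilon:=(\Gamma+\log(1/\delta))/n$. Call $W$ \emph{lucky} if the set $\{\xi:h(\xi,W)>-\gamma/2\}$ has $\calD$-measure greater than $\varepsilon$ but contains none of $\xi_1,\dots,\xi_n$. Let $Z$ be the probability over $W$ alone that $W$ is lucky, so that $Z$ is a function of the data.\footnote{Each guess below depends continuously on finitely many real or discrete random variables, and the supremum over $t$ may be restricted to a countable dense set. So $h(\xi,W)$ is jointly measurable, and $Z$ is measurable. No measurable choice of $\hat V_n$ is needed.}

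A fixed $W$ is lucky with probability at most $e^{-\varepsilon n}=\delta e^{-\Gamma}$. By Fubini's theorem $\E Z\le\delta e^{-\Gamma}$, and so $\Pr(Z\ge e^{-\Gamma})\le\delta$.

Now suppose that some solution $V$ has $\err(V)>\varepsilon$, and that $L_h\norm{W-V}_\calV\le\gamma/2$. By \eqref{eq:solution} and \eqref{eq:lip}, $h(\xi_i,W)\le-\gamma/2$ for every $i$, while $h(\xi,W)>-\gamma/2$ wherever $h(\xi,V)>0$. Thus every such $W$ is lucky, and \eqref{eq:guess} gives $Z\ge e^{-\Gamma}$. \qed

\subsection{Proof of Theorem~\ref{thm:param}}
\label{app:param}

Let $K$ be the unit ball of any norm on $\R^\ell$, and let $U$ be uniform on $K$. For $z\in K$ and $0<s\le1$, the set $(1-s)z+sK$ lies in $K$ by convexity. Its volume is $s^\ell\operatorname{vol}(K)$, and its points are within $2s$ of $z$. Hence
\begin{equation}
  \Pr(\norm{U-z}\le2s)\ge s^\ell. \label{eq:ball}
\end{equation}

Take $K$ to be the Euclidean unit ball of $\R^k$, $W:=V_{B_\theta U}$ and $s:=1/\max\{1,4A\}$. The mean value inequality gives $L_h\norm{W-V_{B_\theta z}}_\calV\le\gamma A\norm{U-z}$, which is at most $\gamma/2$ when $\norm{U-z}\le2s$. So \eqref{eq:guess} holds with $\Gamma=k\log_+(4A)$, and Lemma~\ref{lem:guess} applies. \qed

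\subsection{Proof of Theorem~\ref{thm:sos}}

One construction serves for both this theorem and the next. Let $H$ be a real Hilbert space and $K$ the unit ball of a norm on $\R^\ell$. Let $\psi:K\to H$ be $\rho$-Lipschitz with $\norm{\psi(z)}\le1$, and write $\abs{a}_\psi:=\sup_{z\in K}\abs{\ip{a}{\psi(z)}}$.

\begin{lem}
\label{lem:walk}
Let $a\mapsto V_a$ be a linear map from $H$ to the $C^1$ functions. Suppose that $\calV\subseteq\{V_a:\norm{a}\le1\}$ and that $L_h\norm{V_a}_\calV\le\gamma A\abs{a}_\psi$ for all $a\in H$. Then some $W$ satisfies \eqref{eq:guess} with
\[
  \Gamma=\floor{16A^2}\big(\ell\log_+(8A\rho)+\log4\big).
\]
\end{lem}

\begin{proof}
If $A=0$, take $W=0$. Otherwise put $\tau:=1/(4A)$, $N:=\floor{\tau^{-2}}$ and $s:=1/\max\{1,8A\rho\}$. Draw independently uniform signs $\sigma_j$, uniform points $U_j\in K$, and a uniform index $J\in\{0,\dots,N\}$. Define
\[
  a_0:=0,\qquad a_{j+1}:=a_j+\tau\sigma_j\psi(U_j),\qquad W:=V_{a_J}.
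\]
Fix $a$ with $\norm{a}\le1$ and write $e_j:=a-a_j$. Call $j$ a \emph{hit} if $\abs{e_j}_\psi\le2\tau$. If $J$ is a hit, then $L_h\norm{V_a-W}_\calV\le\gamma/2$.

Condition on the first $j$ steps, and suppose that $j$ is not a hit and $\norm{e_j}\le1$. Choose a sign $\sigma$ and a point $z\in K$ with $\ip{e_j}{\sigma\psi(z)}>2\tau$. By \eqref{eq:ball}, with probability at least $s^\ell/2$ we have $\sigma_j=\sigma$ and $\norm{\psi(U_j)-\psi(z)}\le2s\rho\le\tau$. In that case $\ip{e_j}{\sigma_j\psi(U_j)}>\tau$, so
\[
  \norm{e_{j+1}}^2\le\norm{e_j}^2-2\tau\ip{e_j}{\sigma_j\psi(U_j)}+\tau^2\le\norm{e_j}^2-\tau^2.
\]
By induction on $j$, with probability at least $(s^\ell/2)^j$ either some index before $j$ is a hit or $\norm{e_j}^2\le1-j\tau^2$. For $j=N$, the second alternative gives $\abs{e_N}_\psi\le\norm{e_N}<\tau$, so $N$ itself is a hit. Therefore
\[
  \Pr(J\text{ is a hit})\ge\frac{(s^\ell/2)^N}{N+1}\ge(s^\ell/4)^N=e^{-\Gamma}. \qedhere
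\]
\end{proof}

To prove Theorem~\ref{thm:sos}, let $H$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product, and put $V_a(x):=B_Q\,m(x)^\T a\,m(x)$. On the Euclidean unit ball of $\R^d$, the map $\psi(z):=zz^\T$ has norm at most $1$ and is $2$-Lipschitz. Moreover $\abs{a}_\psi=\sup_z\abs{z^\T az}$ is the operator norm of $a$. Since $\nabla V_a=2B_Q(\partial m/\partial x)^\T a\,m$, we have
\[
  \norm{V_a}_\calV\le B_Q(B_m^2+2B_mB_{Dm})\abs{a}_\psi.
\]
Apply Lemma~\ref{lem:walk} with $\ell=d$ and $\rho=2$, and then Lemma~\ref{lem:guess}. \qed

\subsection{Proof of Theorem~\ref{thm:rkhs}}

Let $H:=L^2(\nu)$ and
\[
  V_a(x):=B_\alpha\int_\Theta a(\theta)\,\phi(\ip{x}{w}+b)\,\nu(\theta)\,d\theta.
\]
Every member of \eqref{eq:rkhs} equals $V_a$ for some $a$ with $\abs{a}\le1$, and hence $\norm{a}\le1$. Since $\abs{\phi'}\le L_\phi$ and $\norm{w}\le B_\theta$, each $V_a$ is $C^1$ and may be differentiated under the integral.

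Let $K\subset\R^p\times\R^p$ be the unit ball of the norm $\max\{\norm{y},\norm{u}\}$, and define
\[
  \psi(y,u)(\theta):=\frac{\phi(B_S\ip{y}{w}+b)+\phi'(B_S\ip{y}{w}+b)\ip{u}{w}}{R}.
\]
For each $\theta$, the numerator is at most $1+B_\theta L_\phi=R$ in absolute value. Its Lipschitz constant is at most $B_SB_\theta(L_\phi+B_\theta L_{\phi'})$ in $y$ and at most $B_\theta L_\phi$ in $u$. As $\nu$ is a probability density, $\psi:K\to H$ has norm at most $1$ and is $\rho$-Lipschitz.

Finally, $B_\alpha R\ip{a}{\psi(y,u)}=V_a(B_Sy)+\ip{u}{\nabla V_a(B_Sy)}$. Taking the supremum of the absolute value over $K$ gives
\[
  B_\alpha R\abs{a}_\psi=\sup_{\norm{x}\le B_S}\big(\abs{V_a(x)}+\norm{\nabla V_a(x)}\big)\ge\norm{V_a}_\calV.
\]
Apply Lemma~\ref{lem:walk} with $\ell=2p$, and then Lemma~\ref{lem:guess}. \qed

\section{Proofs for Section~\ref{sec:global}}

\subsection{Proof of Proposition~\ref{prop:global}}

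We follow \cite{boffi}. For $r'$ slightly larger than $r$, the ball of radius $r'$ about $\xi$ lies in $X$ and has $\calD$-measure greater than $\varepsilon$. It therefore contains a point $\xi'$ with $F(\varphi_t(\xi'))\le0$ for all $t$. Then
\[
  F(\varphi_t(\xi))\le L_F\norm{\varphi_t(\xi)-\varphi_t(\xi')}\le L_F\beta(r',t),
\]
and we let $r'$ decrease to $r$. \qed

\end{document}
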